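# The Energy Cost of Tracking: Closed Loop Capacity of Joint Communication and Sensing with an Unstable Planar Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a planar aperture sends data to a fixed receiver while tracking a target $S_i=AS_{i-1}+W_i$ in the angular plane, where $W_i\sim\mathcal N(0,Q)$. It may use arbitrary beam patterns, adapted to coherent echoes in Gaussian noise, under an average power constraint $P$. For $|\det A|\ge2$, we determine the closed loop capacity-distortion function in the limit of a large aperture and many channel uses per target step. If $P$ exceeds $P_0=6\pi N_s\sqrt{\det Q}$, it equals $\log(1+(P-P_0)/N_c)$ at every positive mean square error, where $N_s$ and $N_c$ are the sensing and communication noise levels. If $P<P_0$, no aperture achieves a finite error. The cost of tracking thus depends on the process noise, but on neither the accuracy nor the degree of instability. For $1\le|\det A|<2$, we determine the cost within a factor $27/26$, and we show that the exact formula fails for a random walk.

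## I. Introduction

Joint communication and sensing (JCAS) systems use one transmitter for two tasks, so it is natural to ask how much rate must be given up to follow a target. For i.i.d. states, the answer is a single letter capacity-distortion function [2]. For states with memory, the general expressions are multi-letter [3], [4].

Lindstrom and Bloch [1] study beam pointing for a Gauss-Markov target with open loop encoding. They observe that, under random beam switching, an unstable target forces a loss of rate however large the allowed distortion is. In their model the beam only scales the noise of a linear measurement. A directional beam must also be aimed at a position that is itself being estimated, which makes the problem a closed loop one. We ask what loss remains when all closed loop strategies and all beam patterns are allowed.

The closest closed loop result is that of Bakhshizadeh Mohajer et al. [5], who treat stable targets and derive an outer bound from the posterior Cramér-Rao bound. For unstable systems, known thresholds concern the frequency of measurements [6] or the information that they carry [7], [8]. They do not determine the energy required, because a narrow, well aimed beam gathers information very cheaply. Adaptive beam alignment for static targets is studied in [9], [10], tracking algorithms and their overhead in [11], [12], and transitions in Bayesian tracking of a diffusing target in [13].

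In contrast with these works, we obtain matching bounds in closed form when $|\det A|\ge2$. The converse holds for every aperture and frame length, and it is attained as both grow. The proof treats the mean effort needed to find the target as a potential. No beam lowers this potential by more than its energy, while each move of the target raises it by a definite amount.

Several tools are borrowed. The potential, and its value for a Gaussian density, come from Koopman's search theory [14], [15]. The use of sequential tests to scan in Gaussian noise goes back to [16], [17]. Combining the heat flow with rearrangement follows work on entropy power inequalities [18], [19], and our recovery from errors adapts the zooming idea of [20]. To our knowledge, Lemmas 1 and 2 and the resulting capacity theorems are new.

Sections II and III give the notation and model. Section IV states the capacity results, and Section V compares beam pointing strategies. Proofs are in the appendices.

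## II. Notation

We write $|E|$ for the area of $E\subset\mathbb R^2$, $\|f\|$ for the $L^2$ norm of a function, $\|A\|$ for the operator norm of a matrix, and $\|J\|_r=(\mathbb E|J|^r)^{1/r}$ for a random variable. The density of $\mathcal N(0,tI)$ on $\mathbb R^2$ is $g_t$. We set $x_+=\max\{x,0\}$. Logarithms are natural.

## III. System Model

Time is divided into frames of $L$ channel uses. As in [5], the target moves once per frame:
$$S_i=AS_{i-1}+W_i\in\mathbb R^2 .$$
The $W_i$ are i.i.d. $\mathcal N(0,Q)$ with $Q\succ0$, and $S_0$ is known. We write
$$a\triangleq|\det A|,\qquad \sigma^2\triangleq\sqrt{\det Q}.$$

The transmitter has a square aperture of side $B$. A *beam pattern* is a function $X\in L^2(\mathbb R^2;\mathbb C)$ whose Fourier transform, the aperture field, is supported in $[-B/2,B/2]^2$. Its energy is $\|X\|^2$. In use $j$ of frame $i$, the receiver and the transmitter observe
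$$Y_{ij}=\langle X_{ij},\kappa\rangle+N_{ij},\qquad Z_{ij}=X_{ij}(S_i)+V_{ij},$$
respectively. Here $\kappa$ is a fixed unit energy pattern matched to the receiver. The noises $N_{ij}\sim\mathcal{CN}(0,N_c)$ and $V_{ij}\sim\mathcal{CN}(0,LN_s)$ are independent of each other and of the target. Thus $N_c$ absorbs the array gain toward the receiver, and $N_s$ is the echo noise after averaging over a frame.

A code with $n$ frames and a uniform message $m\in\mathcal M$ consists of:

1. an encoder, possibly with a private random seed, that chooses each $X_{ij}$ from $m$ and all earlier echoes, subject to $\sum_{i,j}\mathbb E\|X_{ij}\|^2\le nLP$;
2. an estimator that forms $\hat S_i$ from the transmitter's knowledge at the end of frame $i$;
3. a decoder that estimates $m$ from all $Y_{ij}$ and $S^n$.

**Definition 1 (Achievability).** A pair $(R,D)$ with $D<\infty$ is achievable if there are codes with $n\to\infty$, vanishing error probability, $\log|\mathcal M|\ge nL(R-o(1))$, and
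$$\Delta^{(n)}\triangleq\frac1n\sum_{i=1}^n\mathbb E|S_i-\hat S_i|^2\le D+o(1).$$
The supremum of such $R$ is denoted $C_{L,B}(D)$.

*Remark 1:* The model idealizes the field of view as the whole plane and takes the gain and phase of the reflection as known. It does not separate data beams from sensing beams: every pattern reaches both the receiver and the target.

## IV. Main Results

For an integrable $p\ge0$ on $\mathbb R^2$ and $c>0$, let
$$\mu_p(c)=|\{p>c\}|,\qquad M_p(c)=\int\min\{p(x),c\}\,dx=\int_0^c\mu_p .$$
Define
$$F(p)\triangleq\frac12\int_0^\infty\frac{M_p(c)^2}{c^2}\,dc,\qquad G(p)\triangleq\frac12\int_0^\infty\mu_p(c)^2\,dc .$$
For a density, $F$ is the mean effort of Koopman's search plan and $G$ is a continuous form of guesswork [21]. We do not rely on these interpretations. Both are set to zero for a point mass.

Expanding the squares gives $G(p)=\frac12\iint\min\{p(x),p(y)\}\,dx\,dy$ and
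$$F(p)=\iint K(p(x),p(y))\,dx\,dy, \tag{1}$$
where $K$ is symmetric and $K(\alpha,\beta)=\beta\left(1+\frac12\log\frac\alpha\beta\right)$ for $\alpha\ge\beta$. The kernel is homogeneous of degree one and is $C^2$ on $(0,\infty)^2$, with
$$\alpha^2K_{\alpha\alpha}=\beta^2K_{\beta\beta}=-\alpha\beta K_{\alpha\beta}=-\tfrac12\min\{\alpha,\beta\}. \tag{2}$$
Hence $K$ and $F$ are concave. Applying an invertible matrix $A$ to a random vector multiplies $F$ and $G$ of its density by $|\det A|$. Direct integration gives $F(g_t)=6\pi t$. Finally, for every $\hat s$,
$$F(p)\le4G(p)\le4\pi\int|x-\hat s|^2p(x)\,dx. \tag{3}$$
The first step is Hardy's inequality. For the second, bound $\min\{p(x),p(y)\}$ by the value at the point farther from $\hat s$. The second step is an equality when $p$ is radial and nonincreasing about $\hat s$.

Our first lemma limits what one echo can do.

**Lemma 1.** Let $S$ have density $p$ with $F(p)<\infty$. Let $f\in L^2$, and let $p_Z$ be the posterior given $Z=f(S)+V$, where $V\sim\mathcal{CN}(0,N)$ is independent of $S$. Then
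$$0\le F(p)-\mathbb EF(p_Z)\le\frac1N\int|f(x)|^2\min\left\{1,\sqrt{2F(p)p(x)}\right\}dx .$$

*Proof:* See Appendix A. ∎

The second lemma measures what motion undoes.

**Lemma 2.** For every density $p$ on $\mathbb R^2$ with finite second moment and every $t>0$,
$$F(p*g_t)\ge6\pi t+2G(p), \tag{4}$$
$$F(p*g_t)\ge\tfrac{26}{27}\,6\pi t+F(p). \tag{5}$$

*Proof:* See Appendix B. ∎

Now set
$$P_0\triangleq6\pi N_s\sqrt{\det Q},\qquad P_1(D)\triangleq\max\left\{\tfrac{26}{27}P_0,\ P_0-2\pi N_s(2-a)_+D\right\}.$$

**Theorem 1.** Let $a\ge1$. For every $L$ and $B$, if $(R,D)$ is achievable, then $P\ge P_1(D)$ and
$$R\le\log\left(1+\frac{P-P_1(D)}{N_c}\right).$$

*Proof:* See Appendix C. ∎

**Theorem 2.** For every $A$, $Q$, $D>0$ and $\epsilon>0$, there is $L_0$, depending only on these quantities, such that whenever $L,B\ge L_0$ and $P>(1+\epsilon)P_0$,
$$C_{L,B}(D)\ge\left(1-\frac{L_0}L\right)\log\left(1+\frac{P-(1+\epsilon)P_0}{N_c}\right).$$

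*Proof:* See Appendix E. ∎

When $a\ge2$ we have $P_1(D)=P_0$, and the two theorems together give our main result.

**Theorem 3.** Let $|\det A|\ge2$. If $P>P_0$, then for every $0<D<\infty$,
$$\lim_{L,B\to\infty}C_{L,B}(D)=\log\left(1+\frac{P-6\pi N_s\sqrt{\det Q}}{N_c}\right).$$
If $P<P_0$, no finite distortion is achievable for any $L$ and $B$, even at rate zero.

*Remark 2:* The data rate threshold of [7] and the scalar critical probability of [6] depend on $A$ but not on the process noise. In Theorem 3 the roles are reversed. Almost all the sensing energy goes into finding the target after its random step. Once it is found, narrow beams refine the estimate so cheaply that the expansion by $A$ costs nothing in the limit.

*Remark 3:* For $1\le a<2$, the sensing powers in Theorems 1 and 2 differ in the limit by at most $27/26$, or $0.17$ dB, and they agree as $D\to0$. We do not determine the exact value for $D>0$ in this range, nor do we claim that $2$ is the smallest constant for which Theorem 3 holds.

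## V. Beam Pointing Strategies

### A. Beam Switching Strategy

Theorem 2 is proved with beam switching. A fixed number of uses in each frame are reserved for sensing, and the others carry data. Sensing consists of repeated weak sweeps over growing ellipses, followed by a refinement step.

Call a sensing procedure *finite* if it makes a fixed number of adaptive measurements $f(\cdot)+V$ with $V\sim\mathcal{CN}(0,1)$, chooses each $f$ from a finite subset of $C_c^\infty(\mathbb R^2)$, and has finitely many possible outputs. The zero function is allowed, so a procedure may stop early.

**Lemma 3.** Let $W\sim\mathcal N(0,Q)$, $u(x)=\frac12x^TQ^{-1}x$, and $\gamma_Q=\pi\sigma^2(u^2+2u+2)$. For every $\varepsilon>0$ there is a finite procedure for a target at $W$, with output $\hat W$ and mean energy $\mathcal E(x)$ given $W=x$, such that
$$\|W-\hat W\|_4\le\varepsilon,\qquad\mathbb E\big(\mathcal E(W)-\gamma_Q(W)\big)_+\le\varepsilon .$$

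*Proof:* See Appendix D. ∎

Since $u(W)$ is exponential with mean one, $\mathbb E\gamma_Q(W)=6\pi\sigma^2$.

### B. Fixed Power and Open Loop Strategies

The scheme behind Theorem 2 spends extra energy in the rare frames in which the target is lost. Some such freedom is necessary. In particular, a multi-beam strategy with a fixed energy budget in each frame cannot track an expanding target in our model.

**Theorem 4.** Let $a>1$ and fix $E_{\max}<\infty$. Suppose either that the energy of every frame is at most $E_{\max}$ for all echo sequences, or that the encoder is open loop and every frame has mean energy at most $E_{\max}$. Then $\Delta^{(n)}\to\infty$.

*Proof:* See Appendix F. ∎

### C. Partial Search Strategy

For a random walk it pays to search only part of the plane in alternate frames. Consequently, the hypothesis of Theorem 3 cannot be weakened to $|\det A|\ge1$.

**Theorem 5.** There is an absolute constant $c_0>0$ such that, for $A=I$ and $D>\frac12\operatorname{tr}Q$, Theorem 2 holds with $1-c_0$ in place of $1+\epsilon$.

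*Proof:* See Appendix G. ∎

### D. Numerical Results

Take $Q=0.2I$ and $N_s=1$. For $A=-1.5I$, the limiting sensing power is $1.2\pi\approx3.77$ at every distortion, and it is the same for $A=-100I$. For $A=-1.15I$, which places the unstable dynamics of [1] on each axis, it lies between $3.63$ and $3.77$.

## References

[1] C. P. Lindstrom and M. R. Bloch, "Rate distortion approach to joint communication and sensing with Markov states: Open loop case," arXiv:2501.15652, 2025.

[2] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[3] Y. Chen, T. Oechtering, M. Skoglund, and Y. Luo, "On general capacity-distortion formulas of integrated sensing and communication," arXiv:2310.11080, 2023.

[4] H. Nikbakht, M. Wigger, S. Shamai, and H. V. Poor, "A memory-based reinforcement learning approach to integrated sensing and communication," arXiv:2412.01077, 2024.

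[5] M. Bakhshizadeh Mohajer, L. Barletta, A. Dytso, and G. Caire, "Fundamental limits of dynamic tracking and communication: A stationary policy formulation," arXiv:2609.36143, 2026.

[6] B. Sinopoli et al., "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[8] M. Li et al., "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

[9] A. Lalitha, N. Ronquillo, and T. Javidi, "Improved target acquisition rates with feedback codes," arXiv:1712.05865, 2017.

[10] M. Hussain and N. Michelusi, "Energy-efficient interactive beam-alignment for millimeter-wave networks," arXiv:1805.06089, 2018.

[11] G. van Keuk and S. S. Blackman, "On phased-array radar tracking and parameter control," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 29, 1993.

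[12] N. Ronquillo and T. Javidi, "Active and dynamic beam tracking under stochastic mobility," arXiv:2106.11281, 2021.

[13] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144, 2026.

[14] B. O. Koopman, "The theory of search III: The optimum distribution of searching effort," *Oper. Res.*, vol. 5, 1957.

[15] L. D. Stone, *Theory of Optimal Search*. Academic Press, 1975.

[16] E. C. Posner and H. Rumsey, "Continuous sequential decision in the presence of a finite number of hypotheses," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[17] K. Sh. Zigangirov, "On a problem in optimal scanning," *Theory Probab. Appl.*, vol. 11, 1966.

[18] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

[19] L. Wang and M. Madiman, "Beyond the entropy power inequality, via rearrangements," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

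[20] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[21] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994.

[22] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

## Appendix A. Proof of Lemma 1 (Effect of one echo)

By scaling $f$, take $N=1$. Let $\xi_t$ be a complex Brownian motion with $\mathbb E|\xi_1|^2=1$, and let $p_t$ be the posterior after observing $rf(S)+\xi_r$ for $0\le r\le t$. The value at time one is a sufficient statistic, so $p_1$ has the law of $p_Z$.

Write $\mathbb E_0$ for expectation when the observation is pure noise, and put
$$\ell_t(x)=p(x)\exp\left(2\operatorname{Re}\big(\overline{f(x)}\,\xi_t\big)-t|f(x)|^2\right).$$
By Bayes' rule, $\mathbb E\Phi(p_t)=\mathbb E_0\Phi(\ell_t)$ for every nonnegative functional $\Phi$ that is homogeneous of degree one.

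Fix $x,y$ with $p(x),p(y)>0$. We have $d\ell_t(x)=\ell_t(x)\,2\operatorname{Re}(\overline{f(x)}\,d\xi_t)$. The difference of the martingales driving $\ell_t(x)$ and $\ell_t(y)$ has quadratic variation $2|f(x)-f(y)|^2t$. Itô's formula and (2) give
$$\frac d{dt}\mathbb E_0K(\ell_t(x),\ell_t(y))=-\tfrac12|f(x)-f(y)|^2\,\mathbb E_0\min\{\ell_t(x),\ell_t(y)\}.$$
The stochastic integral has mean zero because $0\le\alpha K_\alpha,\beta K_\beta\le K\le(\alpha+\beta)/2$. Integrating over $x,y$ and using (1),
$$F(p)-\mathbb EF(p_t)=\int_0^t\mathbb E\left[\frac12\iint\min\{p_r(x),p_r(y)\}|f(x)-f(y)|^2dx\,dy\right]dr. \tag{6}$$
In particular, $\mathbb EF(p_t)\le F(p)$.

For the level set $E=\{p_r>c\}$,
$$\frac12\int_E\int_E|f(x)-f(y)|^2dx\,dy=|E|\int_E|f|^2-\Big|\int_Ef\Big|^2\le\mu_{p_r}(c)\int_E|f|^2 .$$
Integration over $c$ bounds the bracket in (6) by $\int|f(x)|^2M_{p_r}(p_r(x))\,dx$.

Now $M_{p_r}\le1$. Since $M_{p_r}$ is nondecreasing, the definition of $F$ also gives $M_{p_r}(c)^2\le2F(p_r)c$. By Cauchy-Schwarz and $\mathbb Ep_r(x)=p(x)$,
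$$\mathbb EM_{p_r}(p_r(x))\le\min\left\{1,\sqrt{2F(p)p(x)}\right\}.$$
Substitution in (6) with $t=1$ completes the proof. ∎

## Appendix B. Proof of Lemma 2 (Effect of motion)

*1) Symmetrization.* Let $p^*$ be the radial nonincreasing rearrangement of $p$. It has the same $F$ and $G$. Riesz's inequality [22, Theorem 3.7] gives $\int_Ep*g_t\le\int_{E^*}p^**g_t$, where $E^*$ is the centered disc of area $|E|$. For any density $v$,
$$1-M_v(c)=\sup_E\int_E(v-c).$$
Hence $M_{p*g_t}\ge M_{p^**g_t}$, and we may assume $p=p^*$.

Such a $p$ is a mixture of uniform densities on centered discs. For the disc of radius $\rho$, the Poisson expansion of the noncentral chi-square law gives
$$(p*g_t)(x)=\frac{e^{-\tau}}{\pi\rho^2}\sum_{k\ge0}b_k\frac{\tau^k}{k!},\qquad\tau=\frac{|x|^2}{2t},\quad b_k=\mathbb P\left(\operatorname{Poisson}\left(\tfrac{\rho^2}{2t}\right)>k\right). \tag{7}$$
The $b_k$ strictly decrease, so (7) has a negative derivative in $\tau$. For every $p=p^*$ we can therefore write $(p*g_t)(x)=q(s)$, where $s=\pi|x|^2$ and $q$ is smooth and positive with $q'<0$. Let $T(s)=\int_s^\infty q$.

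*2) Derivative along the heat flow.* At the level $c=q(s)$ we have $M_{p*g_t}(c)=sq+T$. The heat equation and the divergence theorem give
$$\partial_tM_{p*g_t}(c)=-\frac12\int_{\{p*g_t>c\}}\nabla^2(p*g_t)=2\pi s|q'(s)|.$$
This derivative is zero for $c\ge q(0)$. Tonelli's theorem and the substitution $c=q(s)$ yield, for $0<t_0<t$,
$$F(p*g_t)-F(p*g_{t_0})=2\pi\int_{t_0}^tI_r\,dr,\qquad I_r=\int_0^\infty s(sq+T)\frac{q'^2}{q^2}\,ds, \tag{8}$$
where $q$ is the profile at time $r$. Concavity and translation invariance give $F(p*g_{t_0})\ge F(p)$. Thus any bound $I_r\ge I$ for all $r$ implies $F(p*g_t)\ge F(p)+2\pi It$.

*3) An identity.* Put $y=-sq'/q$ and $z=sq/T$. For a quadratic polynomial $\psi$, differentiation gives
$$s(sq+T)\frac{q'^2}{q^2}+\frac d{ds}\big[T\psi(z)\big]=q\left[\frac{1+z}zy^2-y\psi'(z)+(1+z)\psi'(z)-\psi(z)\right]. \tag{9}$$

At $s=0$, $T\psi(z)=\psi(0)$. At infinity, $\liminf Tz^2=0$. Indeed, otherwise $-(\sqrt T)'=\sqrt{Tz^2}/(2s)$ would not be integrable. Along a sequence on which $Tz^2\to0$, we also have $Tz\to0$ and $T\to0$, so $T\psi(z)\to0$. Consequently, $I_r\ge\psi(0)$ whenever the bracket in (9) is nonnegative.

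*4) Proof of (5).* Take $\psi(z)=z^2+\frac{44}{15}z+\frac{26}9$. The minimum of the bracket over $y$ is
$$(1+z)\psi'-\psi-\frac{z\psi'^2}{4(1+z)}=\frac{15z^2-24z+10}{225(1+z)},$$
which is positive because $24^2<600$. Hence $I_r\ge26/9$, proving (5).

*5) Proof of (4).* Take $\psi(z)=z^2+3z+3$. The bracket becomes
$$\frac{1+z}z(z-y)^2+(z-y). \tag{10}$$

Suppose first that $p$ is uniform on a disc. The Poisson mass function is log-concave, and so is its tail. Thus $b_{k+1}/b_k$ is nonincreasing. The logarithmic derivative of (7) in $\tau$ equals $-1$ plus the mean of $b_{k+1}/b_k$ under weights proportional to $b_k\tau^k/k!$. These weights increase stochastically with $\tau$, so $q$ is log-concave.

It follows that $T(s)\le q(s)^2/|q'(s)|$, which says $y\le z$. Then (10) is nonnegative and $I_r\ge3$. A uniform density has $F(p)=2G(p)$, so (4) holds for discs.

Finally, $F(p*g_t)$ is concave in $p$, while $G(p)=\pi\int|x|^2p$ is linear on radial nonincreasing densities. Averaging over the discs that make up $p$ proves (4). ∎

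## Appendix C. Proof of Theorem 1 (Converse)

Consider codes achieving $(R,D)$. Put $D_i=\mathbb E|S_i-\hat S_i|^2$ and $D_0=0$. Let $p_i^-$ and $p_i$ be the conditional densities of $S_i$ given the transmitter's knowledge, including the message and seed, before and after frame $i$.

Let $\Sigma_i$ be the unconditional covariance of $S_i$. Since $\Sigma_i=A\Sigma_{i-1}A^T+Q$, Minkowski's determinant inequality gives
$$\sqrt{\det\Sigma_i}\ge\sigma^2(1+a+\dots+a^{i-1}). \tag{11}$$
The unconditional density of $S_i$ is therefore at most $1/(2\pi\sigma^2i)$.

*1) Growth of the potential.* An area preserving linear map turns $Q$ into $\sigma^2I$ and leaves $F$ and $G$ unchanged. Lemma 2 gives
$$F(p_i^-)\ge\max\left\{6\pi\sigma^2+2aG(p_{i-1}),\ \tfrac{26}{27}6\pi\sigma^2+aF(p_{i-1})\right\}.$$
Using (3) and $a\ge1$,
$$\mathbb EF(p_i^-)-\mathbb EF(p_{i-1})\ge P_1(D_{i-1})/N_s .$$

Some $n'\in(n-\sqrt n,n]$ has $D_{n'}=O(\sqrt n)$, and then $\mathbb EF(p_{n'})=o(n)$ by (3). Sum the last inequality up to $n'$, and use that $P_1$ is convex and nonincreasing. Since every term below is nonnegative by Lemma 1,
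$$\sum_{i=1}^n\big[\mathbb EF(p_i^-)-\mathbb EF(p_i)\big]\ge nP_1(D)/N_s-o(n). \tag{12}$$

*2) Energy needed to offset the growth.* Decompose $X_{ij}=U_{ij}\kappa+\Gamma_{ij}$ with $\Gamma_{ij}\perp\kappa$. Fix $\Lambda,\eta>0$ and define
$$P_c=\frac1{nL}\sum_{i,j}\mathbb E\left[|U_{ij}|^2\mathbf 1\{|U_{ij}|^2\le\Lambda\}\right].$$

Apply Lemma 1 at each use, conditionally on the past, with $p$ the current posterior. If $|U_{ij}|^2>\Lambda$, bound the integral in the lemma by $\|X_{ij}\|^2$. Otherwise bound it by
$$(1+\eta)\|\Gamma_{ij}\|^2+(1+\eta^{-1})\Lambda\int|\kappa(x)|^2\sqrt{2F(p)p(x)}\,dx. \tag{13}$$

During frame $i$, Lemma 1 and (3) give
$$\mathbb EF(p)\le\mathbb EF(p_i^-)\le4\pi\left(\|A\|^2D_{i-1}+\operatorname{tr}Q\right),$$
and $\mathbb Ep(x)\le1/(2\pi\sigma^2i)$. By Cauchy-Schwarz, the integral in (13) has mean $O(\sqrt{(1+D_{i-1})/i})$. A second application shows that these means sum to $O(\sqrt{n\log n})$.

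Since the echo noise has variance $LN_s$, the left side of (12) is at most $n(1+\eta)(P-P_c)/N_s+o(n)$. Therefore
$$0\le P_c\le P-\frac{P_1(D)}{1+\eta}+o(1). \tag{14}$$

*3) Rate.* Let $(U,Y)$ be the pair $(U_{ij},Y_{ij})$ at a uniformly chosen use. Fano's inequality and concavity of entropy give $R\le h(Y)-\log(\pi eN_c)+o(1)$.

Let $\lambda=\mathbb P(|U|^2>\Lambda)\le P/\Lambda$. Conditioning on this event and applying the Gaussian entropy bound,
$$R\le\log\left(1+\frac{P_c}{N_c}\right)+h_b(\lambda)+\lambda\log\left(1+\frac P{\lambda N_c}\right)+o(1),$$
where $h_b$ is the binary entropy. Insert (14), let $n\to\infty$, and then let $\Lambda\to\infty$ and $\eta\to0$. ∎

## Appendix D. Proof of Lemma 3 (Sequential sweep)

*1) Visits.* Tile the plane with square cells of side $\delta$. A *visit* to a cell repeatedly transmits $\nu$ times its indicator and accumulates the log-likelihood ratios $2\nu\operatorname{Re}Z-\nu^2$. It ends when the sum falls below $-\eta$, or when the sum exceeds $1/\delta$, which is called an *alarm*.

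The likelihood ratio and its reciprocal are martingales under the respective hypotheses. By the maximal inequality, an empty cell gives an alarm with probability at most $e^{-1/\delta}$, and the occupied cell fails to give one with probability at most $e^{-\eta}$.

The increments are Gaussian with variance $2\nu^2$ and mean $-\nu^2$ (empty) or $\nu^2$ (occupied), so the mean overshoot is $O(\nu)$. Each measurement has energy $\nu^2\delta^2$. By Wald's identity, a visit has mean energy at most
$$\delta^2(\eta+O(\nu))\ \text{ if the cell is empty},\qquad\delta^2(1/\delta+O(\nu))\ \text{ if it is occupied}. \tag{15}$$

*2) Sweeps.* For $l=1,\dots,\lfloor v_0/\eta\rfloor$, sweep $l$ visits each cell whose center lies in $\{u\le l\eta\}$, an ellipse of area $2\pi\sigma^2l\eta$. At the first alarm, stop and output the center of that cell. If there is no alarm, output $0$.

Fix $v_0$ and $\eta$, and let $\nu,\delta\to0$. For almost every target position $x$, the probability of reaching sweep $l$ is eventually at most $\exp(-((l-1)\eta-u(x))_+)$. By (15),
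$$\limsup\mathcal E(x)\le\sum_l2\pi\sigma^2l\eta^2\,e^{-((l-1)\eta-u(x))_+}.$$
As $\eta\to0$, this Riemann sum tends to
$$2\pi\sigma^2\int_0^{v_0}v\,e^{-(v-u(x))_+}dv\le\gamma_Q(x).$$
For fixed $v_0$ these mean energies are bounded uniformly in $x$. Dominated convergence gives the energy claim.

*3) Error.* The probability of any false alarm is $O(\delta^{-2}e^{-1/\delta})\to0$, and the outputs are bounded. A correct alarm leaves an error of at most $\delta$. The event of no alarm contributes, in the limit, at most
$$\mathbb E\left[|W|^4e^{-(v_0-2\eta-u(W))_+}\right]$$
to the fourth moment, which is small for large $v_0$. Choosing $v_0$, then $\eta$, then $\delta$ and $\nu$ gives both claims with $\varepsilon/2$.

*4) Finiteness.* Abort with output $0$ after a large fixed number of measurements. This has arbitrarily small probability and does not increase the energy. Then replace each indicator by a smooth function between zero and that indicator, equal to one outside a thin strip along the cell boundary. The law of the echoes changes only if the target lies in a strip. Energies and outputs are now bounded, so thin enough strips preserve both claims. ∎

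## Appendix E. Proof of Theorem 2 (Achievability)

Normalize the echo noise to unit variance. A normalized mean energy $\mathcal E$ per frame then costs power $N_s\mathcal E$.

To realize $f\in C_c^\infty$, transmit its orthogonal projection onto the beam patterns. This does not increase the energy. The pointwise error is at most the integral of $|\hat f|$ outside the aperture. It tends to zero as $B\to\infty$, uniformly over translations of $f$ and over dilations by factors $r\ge w$, for any fixed $w>0$.

The transmitter keeps an estimate $\hat S$ and a radius $r\ge w$, initially $S_0$ and $w$. Let $\tilde S$ be the current target position minus $\hat S$, and put
$$J=\max\{r,\ 4|\tilde S|^2/r\}.$$
Note that $|\tilde S|\le J/2$.

*1) Refinement round.* Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth $\varphi$ with values in $[0,1]$, equal to one on $|x|\le1$ and zero on $|x|\ge2$. With $\zeta=(x-\hat S)/r$, transmit $H\varphi(\zeta)$ and then $H\zeta\varphi(\zeta)$, and receive $Z_1,Z_2$.

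- If $|Z_1|\ge H/2$ and $|Z_2/Z_1|\le3$, *accept*: add $rZ_2/Z_1$ to $\hat S$ and replace $r$ by $\max\{r/2,w\}$.
- Otherwise, double $r$.

Let $H\theta_1,H\theta_2$ be the errors in the two echoes due to noise and projection. Call the round *good* if both noise samples have modulus at most $H/200$. For large $B$, a good round has $|\theta_1|,|\theta_2|\le1/100$. Let $J'$ be the new value of $J$.

Suppose a good round accepts. Then $\varphi(\tilde S/r)\ne0$, so $|\tilde S|\le2r$. The new error is
$$r\,\frac{|\theta_2-\theta_1\tilde S/r|}{|Z_1/H|}\le0.06\,r.$$
Hence $J'=\max\{r/2,w\}\le J/2+w$.

A good round always accepts if $|\tilde S|\le r$. If it does not accept, we therefore have $J=4|\tilde S|^2/r>4r$ and $J'=J/2$.

In every round, the error grows by at most $3r$ and the new radius lies in $[r/2,2r]$. This gives $J'\le148J$.

Fix the absolute constant $H$ so that a round is good with probability at least $1-888^{-2}$. This event is independent of $J$, so
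$$\|J'\|_2\le\tfrac23\|J\|_2+w. \tag{16}$$
A round uses energy at most $c_1J^2$ for an absolute constant $c_1$.

*2) Sensing in one frame.* Fix a small $\varepsilon>0$ and the procedure of Lemma 3. Assume that $\|J\|_2\le4w$ at the end of the previous frame, as is true initially. Replace $\hat S$ by $A\hat S$ and run the procedure centered there.

The target has offset $A\tilde S+W_i$, where $W_i$ is independent of the old error $\tilde S$. The procedure uses finitely many Lipschitz functions. Each echo mean therefore differs from its ideal value $f(W_i)$ by $O(|\tilde S|)$ plus the projection error, and $\mathbb E|\tilde S|\le2w$.

The total variation distance between unit variance complex Gaussians is at most the distance between their means. For small $w$ and large $B$, the actual and ideal echo sequences can thus be coupled to agree with probability as close to one as desired. Energies and outputs are bounded, so we can ensure a mean energy of at most $6\pi\sigma^2+2\varepsilon$ and $\|W_i-\hat W\|_4\le2\varepsilon$.

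Add $\hat W$ to $\hat S$ and replace $r$ by $\max\{r,\varepsilon\}$. The resulting value $J_0$ satisfies
$$J_0\le(1+2\|A\|^2)J+\varepsilon+8|W_i-\hat W|^2/\varepsilon .$$
For small $w$, this gives $\|J_0\|_2\le34\varepsilon$. By (16), after $l$ refinement rounds,
$$\|J_l\|_2\le34\varepsilon(2/3)^l+3w .$$

Stop at the first $l$ with $34\varepsilon(2/3)^l\le w$. This deterministic number of rounds restores $\|J\|_2\le4w$ and closes the induction. Before stopping, $\|J_l\|_2\le136\varepsilon(2/3)^l$. The rounds therefore use mean energy at most $c_2\varepsilon^2$, where $c_2$ is absolute.

*3) Encoding and decoding.* Choose $\varepsilon$ so that $2\varepsilon+c_2\varepsilon^2\le6\pi\sigma^2\epsilon$. Next choose $w$ small enough for step 2 and with $4w^2\le D$. Finally choose $L_0$ larger than both the required aperture and the number of sensing uses in a frame.

Sensing occupies the first $L_0$ uses of each frame and costs power at most $(1+\epsilon)P_0$. In the other uses, transmit $U_{ij}\kappa$ and ignore the echoes. These uses form an additive white Gaussian noise channel with power at least $P-(1+\epsilon)P_0$. A capacity achieving code for it gives the stated rate.

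*4) Analysis of expected distortion.* At the end of every frame, $\mathbb E|\tilde S|^2\le\|J\|_2^2/4\le4w^2\le D$. ∎

## Appendix F. Proof of Theorem 4 (Fixed budgets)

Let $\mathbb P_0$ be the law obtained by running the same encoder and estimator on echoes of pure noise. Under $\mathbb P_0$, the patterns and estimates are independent of the target. Under either hypothesis of the theorem, each frame still has mean energy at most $E_{\max}$. The chain rule and (11) give
$$D_{\rm KL}(\mathbb P_0\|\mathbb P)=\sum_{i,j}\frac{\mathbb E_0|X_{ij}(S_i)|^2}{LN_s}\le\frac{E_{\max}}{2\pi\sigma^2LN_s}\sum_{i\ge1}a^{1-i}\triangleq c_3<\infty .$$

The density of $S_n$ is at most $1/(2\pi\sqrt{\det\Sigma_n})$. Hence the event $\{|S_n-\hat S_n|^2>\sqrt{\det\Sigma_n}\}$ has probability at least $1/2$ under $\mathbb P_0$. By data processing, it has probability at least $e^{-2c_3}/4$ under $\mathbb P$. Therefore
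$$\Delta^{(n)}\ge\frac{e^{-2c_3}\sigma^2a^{n-1}}{4n}\to\infty .\qquad∎$$

## Appendix G. Proof of Theorem 5 (Random walk)

A linear change of coordinates multiplies all energies by the same factor, so we construct the procedure for $Q=I$. The target is at $W_1$ in the first frame and at $W_1+W_2$ in the second. We locate $W_1+W_2$ with mean energy strictly below $12\pi$.

We have $\gamma_{2I}(x)=\pi(|x|^4/8+|x|^2+4)$. With $u=|x|^2/2$, the saving from learning that $W_1=x$ is
$$\chi(x)\triangleq\mathbb E\gamma_{2I}(x+W_2)-6\pi=\pi\left(\tfrac12u^2+4u+1\right)>0 .$$
On the circle $u=1$, $g_1(x)\chi(x)=11/(4e)>1.01$. Fix an annulus $\mathcal R$ on which $g_1\chi\ge1.01$.

Fix the procedures of Lemma 3 for covariances $I$ and $2I$, with accuracy $\varepsilon$. In the first frame, visit each cell centered in $\mathcal R$ once, with $\eta=0.01$, stopping at the first alarm. In the second frame, run the procedure for $I$ around the alarm cell if there was one. Otherwise run the procedure for $2I$ around the origin.

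Let $\omega(x)$ be the probability of an alarm in the first frame given $W_1=x$. Let the cell size and amplitude in that frame tend to zero. False alarms become negligible, and $\omega(x)\ge1-e^{-\eta}$ eventually at each interior point of $\mathcal R$. The offset within the alarm cell is negligible by the coupling of Appendix E.

By (15) and Lemma 3, the mean energy is, up to $2\varepsilon+o(1)$, at most
$$\eta|\mathcal R|+12\pi-\mathbb E[\omega(W_1)\chi(W_1)]\le12\pi-|\mathcal R|\left(1.01(1-e^{-\eta})-\eta\right)+o(1).$$
The factor multiplying $|\mathcal R|$ is positive, because $1-e^{-0.01}>0.00995$. The saving does not depend on $\varepsilon$. Truncation and smoothing as in Appendix D make the procedure finite, with final error at most $3\varepsilon$ in $\|\cdot\|_4$.

Now apply Appendix E to pairs of frames, using this procedure with $3\varepsilon$ in place of $\varepsilon$ and refining only in even frames. For small $\varepsilon$, the sensing power is at most $(1-c_0)P_0$ for an absolute $c_0>0$. In odd frames, keep the previous estimate. The mean square error is then at most $\operatorname{tr}Q+4w^2$ in odd frames and $4w^2$ in even frames. For small $w$, its average is at most $D$. ∎
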